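# Minimax Learning of Populations of Parameters with Unequal Trial Counts via Degree-Wise Moment Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Learning a population of parameters means estimating the distribution of the biases of many coins, each tossed a limited number of times. Optimal Wasserstein rates are known when the coins are tossed equally often, whereas actual trial counts may differ by orders of magnitude. In this work, we determine the minimax rate for *every* profile of trial counts $t_1,\dots,t_N$. Up to universal constants, its square is
$$\sum_{k\ge1}\frac{1}{k^2(k+n_k)},\qquad n_k=\sum_{i:\,t_i\ge k}e^{-k^2/t_i},$$
and an analogous formula holds in every fixed dimension. The rate is attained in polynomial time by *degree-wise moment aggregation (DMA)*, which estimates each Chebyshev moment from the individuals that can resolve it. The lower bound also covers sequentially allocated trials. It follows that power-law counts permit polynomially faster learning than truncation to any common count. We also obtain the optimal rate under joint limits on individuals and tosses, and show that in two dimensions maximum likelihood can be inconsistent on profiles where DMA is nearly parametric.

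## I. Introduction

Many datasets describe a large number of individuals through a few binary outcomes each, such as test answers, clicks, or responses to treatment. An individual's success probability is then poorly determined. The *distribution* of these probabilities across the population can nevertheless be learned, a task that dates back to psychometrics [1].

The theory of this task is well developed when all $N$ individuals have the same number $t$ of trials. Tian, Kong and Valiant [2] obtained the optimal Wasserstein error $O(1/t)$ for $t=O(\log N)$, and also treated several parameters per individual. Vinayak, Kong, Valiant and Kakade [3] showed that the maximum likelihood estimator (MLE) attains the optimal error $O(1/\sqrt{t\log N})$ for $\log N\lesssim t\lesssim N^{2/9-\epsilon}$. Musco *et al.* [4] extended this range to $N^{1/4-\epsilon}$. Equal counts are rare in observational data, where most individuals are seen a few times and a minority very often. Guarantees for unequal counts were left as a future direction in [3].

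Two recent lines of work address unequal counts. For smooth densities, Lee, Baćak and Kennedy [5] bound the error of a kernel estimator through the harmonic mean of the counts; see [6] for minimax rates under smoothness. The harmonic mean, however, stays bounded whenever a constant fraction of the individuals has few trials. The second line lets the learner choose the counts. For estimating a distribution of means from $B$ measurements with unrestricted recruitment, [7] shows that varying the counts improves the rate from $(B\log B)^{-1/4}$ to $B^{-1/3}$. To our knowledge, the optimal error for a *given, arbitrary* profile has remained open.

In this work, we determine that error up to constant factors, with no condition on the counts or on the distribution. Our estimator, *degree-wise moment aggregation (DMA)*, uses the fact that the information supplied by the individuals is nested. An individual with $t$ trials is fully informative about polynomial moments up to degree about $\sqrt t$, decreasingly informative up to degree $t$, and uninformative beyond. DMA therefore averages each degree over its own contributors, with its own weights.

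The converse has to account for many degrees at once, since their errors add in quadrature and none of them need dominate. We perturb the distribution on all dyadic scales simultaneously and bound the transport distance between two draws from the posterior. The argument loses no logarithmic factor, and it remains valid when the learner decides sequentially whom to observe.

Section II formulates the problem. Section III describes DMA and states the matching bounds, which Section IV evaluates on representative profiles. Section V concludes, and the Appendix contains the proofs.

We write vectors in boldface and denote the Euclidean norm by $\|\cdot\|$. The constants $c,C>0$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the dimension $d$ unless stated otherwise. Integrals over the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ use the uniform probability measure. A function on $\mathbb T^d$ is *even* if it is even in each coordinate.

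## II. System Model

We recall the estimation problem in Subsection II-A and describe unequal counts in Subsection II-B.

### A. Populations of Parameters

Each of $N$ individuals holds $d$ coins, where $d=1$ is the classical case. The biases of individual $i$ form a hidden vector $\boldsymbol p_i\in[0,1]^d$, drawn from an unknown distribution $P$. Coin $l$ of individual $i$ is tossed $t_{i,l}\ge0$ times, and the learner observes
$$X_{i,l}\sim \mathrm{Bin}(t_{i,l},p_{i,l}).$$
The learner outputs a distribution $\hat P$ on $[0,1]^d$. Its error is the Wasserstein distance
$$W_1(\hat P,P)=\sup_{g\ \text{1-Lipschitz}}\int g\,d(\hat P-P).$$

### B. Trial Heterogeneity

The *profile* $\boldsymbol t=(t_{i,l})$ is arbitrary, and its minimax risk is
$$R(\boldsymbol t)=\inf_{\hat P}\sup_P\ \mathbb E\,W_1(\hat P,P).$$
Let $t_i=\min_l t_{i,l}$. For an integer $k\ge1$, define the *effective number of contributors to degree $k$* as
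$$n_k=\sum_{i=1}^N\omega_k(t_i),\qquad \omega_k(t)=\begin{cases}e^{-k^2/t},&t\ge k,\\0,&t<k.\end{cases}\tag{1}$$
The sequence $\boldsymbol n=(n_k)$ is nonnegative and nonincreasing. For any such sequence, set
$$\rho(\boldsymbol n)=\Bigg(\sum_{k=1}^\infty\frac{k^{d-3}}{k^d+n_k}\Bigg)^{1/2}.\tag{2}$$

Results for equal counts can be applied by choosing a threshold, discarding the individuals below it, and truncating the others. A low threshold wastes resolution, while a high one wastes individuals. The estimator presented next avoids both losses and achieves the error (2).

## III. Degree-Wise Moment Aggregation

Subsection III-A defines DMA, Subsection III-B establishes its optimality, and Subsection III-C discusses the result. Table I collects the notation.

**Table I: Notation**

| Symbol | Description |
|---|---|
| $t_{i,l}$, $t_i$ | count of one coin; smallest count of individual $i$ |
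| $n_k$, $\rho$ | effective contributors (1); rate (2) |
| $m_{\boldsymbol k}$, $\hat m_{\boldsymbol k}$ | Chebyshev moment and its estimate |
| $z_k$, $\lambda_k$ | score of one coin and its attenuation |
| $Z_{i,\boldsymbol k}$, $\Lambda_{i,\boldsymbol k}$ | their products over the coins of individual $i$ |
| $K$ | largest degree used by DMA |

### A. DMA Algorithm

Parametrize each bias by an angle through $p_l=\sin^2(\theta_l/2)$. Then $\cos k\theta_l$ is the $k$th Chebyshev polynomial evaluated at $1-2p_l$. The moments of $P$ are
$$m_{\boldsymbol k}(P)=\int\prod_{l=1}^d\cos(k_l\theta_l)\,dP,\qquad \boldsymbol k\in\mathbb Z^d .$$

*1) Individual Scores:* For $0\le x\le t$ and $k\ge0$, let $\beta_{t,x}(\theta)=\sin^{2x}(\theta/2)\cos^{2(t-x)}(\theta/2)$ and
$$z_k(t,x)=\frac{\int\beta_{t,x}(\theta)\cos k\theta\,d\theta}{\int\beta_{t,x}(\theta)\,d\theta},\qquad \lambda_k(t)=\binom{2t}{t+k}\Big/\binom{2t}{t}.$$
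Thus $z_k(t,x)\in[-1,1]$ is the $k$th Chebyshev moment of the $\mathrm{Beta}(x+\frac12,t-x+\frac12)$ distribution. Individual $i$ is assigned
$$Z_{i,\boldsymbol k}=\prod_l z_{|k_l|}(t_{i,l},X_{i,l}),\qquad \Lambda_{i,\boldsymbol k}=\prod_l\lambda_{|k_l|}(t_{i,l}).\tag{3}$$
Both quantities vanish once some $|k_l|$ exceeds $t_{i,l}$.

*2) Aggregation:* Let $K$ be the largest integer $r\ge1$ with $n_{2dr}\ge r^d$, or $K=0$ if there is none. For each $\boldsymbol k$ in $\mathcal K=\{\boldsymbol k\in\mathbb Z^d:0<\|\boldsymbol k\|_\infty\le K\}$, set
$$\hat m_{\boldsymbol k}=\frac{\sum_i\Lambda_{i,\boldsymbol k}Z_{i,\boldsymbol k}}{\sum_i\Lambda_{i,\boldsymbol k}^2}.\tag{4}$$
The output fits these moments by weighted least squares:
$$\hat P\in\arg\min_Q\|\boldsymbol m(Q)-\hat{\boldsymbol m}\|_{\mathcal K},\qquad \|\boldsymbol y\|_{\mathcal K}^2=\sum_{\boldsymbol k\in\mathcal K}\frac{y_{\boldsymbol k}^2}{\|\boldsymbol k\|^2}.\tag{5}$$
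Here $Q$ ranges over distributions on the grid $\{\sin^2(\frac{\pi j}{2J}):0\le j\le J\}^d$, with $J=(2K+1)^{d+1}$. Since $K^d\le N$, problem (5) is a convex quadratic program of size polynomial in $N$ for fixed $d$.

> **Algorithm 1: DMA**
> **Input:** counts $t_{i,l}$ and outcomes $X_{i,l}$.
> 1. Compute the cutoff $K$ from the counts.
> 2. For each individual $i$ and each $\boldsymbol k\in\mathcal K$, compute (3).
> 3. For each $\boldsymbol k\in\mathcal K$, aggregate via (4).
>
> **Result:** the distribution $\hat P$ in (5).

### B. Analysis

*1) Assumptions:* We use the following conditions.

- **AS1** The vectors $\boldsymbol p_i$ are i.i.d. from an arbitrary $P$. Given these vectors, all tosses are independent.
- **AS2** (*Fixed design*) The counts are deterministic. Random counts that are independent of the biases and tosses are covered by conditioning.
- **AS3** (*Sequential design*) At each step, the learner uses the past outcomes and an independent random seed to select a coin or to stop. It stops almost surely under every $P$. The $t_{i,l}$ denote the final counts.

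AS2 is a special case of AS3. The upper bound uses AS2, whereas the lower bound needs only AS3.

*2) Statistical Properties of the Scores:* The first lemma describes how well a single coin resolves each degree.

**Lemma 1 (Resolution of a coin).** *Let $k,t\ge0$ be integers.*

*(a) If $X\sim\mathrm{Bin}(t,\sin^2(\theta/2))$, then $\mathbb E\,z_k(t,X)=\lambda_k(t)\cos k\theta$.*

*(b) If $t\ge\max\{2k,1\}$, then $\lambda_k(t)\ge e^{-2k^2/t}$.*

*(c) For every $x$, we have $z_k(t,x)=0$ if $k>t$, and $|z_k(t,x)|\le e^{-k^2/(5t)}$ if $1\le k\le t$.*

*Proof:* See Appendix A.

Parts (a) and (b) control the aggregated moments. Part (c) holds for every outcome $x$, which is what allows the converse to handle sequential designs.

**Lemma 2 (Unbiasedness and variance).** *Under AS1–AS2, every $\boldsymbol k\in\mathcal K$ with $\|\boldsymbol k\|_\infty=r$ satisfies*
$$\mathbb E\,\hat m_{\boldsymbol k}=m_{\boldsymbol k}(P),\qquad \mathrm{Var}(\hat m_{\boldsymbol k})\le\frac1{\sum_i\Lambda_{i,\boldsymbol k}^2}\le\frac1{n_{2dr}}.$$

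*Proof:* Lemma 1(a) and conditional independence give $\mathbb EZ_{i,\boldsymbol k}=\Lambda_{i,\boldsymbol k}m_{\boldsymbol k}(P)$. The scores are independent across $i$ and bounded by one, which gives the mean and the first inequality. If $t_i\ge2dr$, Lemma 1(b) yields $\Lambda_{i,\boldsymbol k}^2\ge e^{-4dr^2/t_i}\ge\omega_{2dr}(t_i)$. Summing over $i$ gives the second inequality, where $n_{2dr}>0$ because $r\le K$. ∎

Moment errors translate into transport errors through the following known inequality [4], [10].

**Lemma 3 (Moment matching).** *For all distributions $P,Q$ on $[0,1]^d$,*
$$W_1(P,Q)\le \frac{C}{K+1}+\|\boldsymbol m(P)-\boldsymbol m(Q)\|_{\mathcal K}.$$

*Proof:* A short proof is included in Appendix B.

*3) Minimax Bounds:* The next two theorems are our main result.

**Theorem 1 (Achievability).** *Under AS1–AS2, for every profile and every $P$, DMA satisfies $\mathbb E\,W_1(\hat P,P)\le C\rho(\boldsymbol n)$. For each $\delta\in(0,1)$, it also satisfies $W_1(\hat P,P)\le C\rho(\boldsymbol n)\sqrt{\log(e/\delta)}$ with probability at least $1-\delta$.*

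*Proof:* See Appendix C.

**Theorem 2 (Converse).** *Assume AS1 and AS3. Let $\bar{\boldsymbol n}$ be a nonincreasing real sequence with $\mathbb E_P\sum_i\omega_k(t_i)\le\bar n_k$ for all $P$ and $k$. Then every estimator, possibly randomized, satisfies*
$$\sup_P\ \mathbb E\,W_1(\hat P,P)\ge c\,\rho(\bar{\boldsymbol n}).$$

*Proof:* See Appendix D.

Taking $\bar{\boldsymbol n}=\boldsymbol n$ shows that every fixed profile satisfies
$$\boxed{\,R(\boldsymbol t)\asymp\Bigg(\sum_{k=1}^\infty\frac{k^{d-3}}{k^d+n_k}\Bigg)^{1/2}}\tag{6}$$
with constants independent of $N$ and of the counts.

To interpret (6), note that there are about $k^d$ moments of degree comparable to $k$. They can be learned when $n_k$ exceeds $k^d$, and they are essentially unknown otherwise. Moreover, $n_k$ does not depend on the order of the individuals. Hence deciding sequentially *which* individuals receive the large counts of a given profile gains at most a constant factor.

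### C. Discussion

Several ingredients come from earlier work. Lemma 1(a) is the arcsine case of the spectral decomposition of the beta-binomial chain [9]. The weights in (4) have the form used by Delaigle and Meister for heteroscedastic deconvolution [8], and the regression (5) follows [4]. The converse uses an Assouad-type prior [16] and the Lipschitz truncation technique of random matching [10], [11]. The step that makes it tight is to apply this technique to two posterior draws from a multiscale prior, with Lemma 1(c) controlling the information at each scale.

The constants in (6) depend on $d$ and have not been optimized. Theorem 1 also requires that an individual's count carry no information about its bias, since the frequently observed individuals stand in for the whole population at high degrees. Finally, we show below that the MLE fails to attain (6) for $d=2$. We do not determine whether it attains (6) for every profile when $d=1$.

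## IV. Case Studies

We now evaluate (6) analytically for given profiles (Subsection IV-A) and designed profiles (Subsection IV-B), and then compare with the MLE (Subsection IV-C). The corollaries are proved in Appendix E.

For fixed real $D\ge1$ and $N\ge2$, splitting the following sum at $k=N^{1/D}$ gives
$$e_D(N):=\Bigg(\sum_{k\ge1}\frac{k^{D-3}}{k^D+N}\Bigg)^{1/2}\asymp\begin{cases}N^{-1/2},&D<2,\\ \sqrt{(\log N)/N},&D=2,\\ N^{-1/D},&D>2,\end{cases}$$
with constants depending on $D$.

### A. Given Profiles

**Corollary 1 (Equal counts).** *If all counts equal $t\ge1$ and $N\ge2$, then*
$$R(\boldsymbol t)\asymp e_d(N)+\frac1t+\frac1{\sqrt{t\log(e+N/t^{d/2})}}.$$

For $d=1$, this agrees with [2]–[4] in their ranges. For $d=2$ and large $t$, no estimator avoids the factor $\sqrt{\log N}$ of the Ajtai–Komlós–Tusnády matching theorem [12]. That factor is absent from the minimax lower bounds for direct observations in [13], [14].

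Two groups of individuals can together be much more informative than either is alone.

**Corollary 2 (Two groups).** *Let $d=1$. Suppose that $M\ge1$ individuals have at least $M^2$ trials each. Suppose that all others have $t\ge1$ trials, and that there are at least $e^tt(t+M)$ of them. Then $R(\boldsymbol t)\asymp1/\sqrt{t(t+M)}$.*

The groups separately yield the rates $M^{-1/2}$ and $1/t$. For $t=\sqrt M$, both equal $M^{-1/2}$, whereas the joint rate is $M^{-3/4}$.

**Corollary 3 (Power laws).** *Let $t_{i,l}=\lfloor(N/i)^{1/\alpha}\rfloor$ with $\alpha>0$ and $N\ge2$. Then $R(\boldsymbol t)\asymp e_{d+2\alpha}(N)$, with constants depending on $d$ and $\alpha$.*

A power law thus raises the effective dimension from $d$ to $d+2\alpha$. The rate is polynomial even though the harmonic mean of the counts is bounded.

For comparison, let $d=1$ and truncate to a common count $b$, which retains at most $Nb^{-\alpha}$ individuals. By Corollary 1, every estimator based on the truncated data has worst-case error
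$$\gtrsim\sqrt{b^\alpha/N}+\frac1{\sqrt{b\log N}}\gtrsim \frac{N^{-1/(2\alpha+2)}}{\sqrt{\log N}},\qquad 1\le b\le N^{1/\alpha}.$$
This is polynomially worse than DMA for every $\alpha$, as Table II summarizes.

**Table II: Error under power-law counts, $d=1$**

| Exponent | Lower bound for truncation, omitting logarithms | DMA (minimax) |
|---|---|---|
| $\alpha<1/2$ | $N^{-1/(2\alpha+2)}$ | $N^{-1/2}$ |
| $\alpha=1/2$ | $N^{-1/3}$ | $\sqrt{(\log N)/N}$ |
| $\alpha>1/2$ | $N^{-1/(2\alpha+2)}$ | $N^{-1/(2\alpha+1)}$ |

### B. Designed Profiles

**Corollary 4 (Budgeted designs).** *Among sequential designs with $N\ge2$ available individuals and at most $B\ge4d$ tosses in expectation under every $P$, the minimax risk is*
$$\asymp e_d(N)+B^{-1/(d+2)}.$$
*DMA attains this rate with a fixed profile.*

For $d=1$ and unrestricted $N$, this is the rate $B^{-1/3}$ found in [7].

### C. Comparison with Maximum Likelihood

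The MLE maximizes the likelihood over all distributions on $[0,1]^d$. With unequal counts it can be inconsistent, through a mechanism similar to the one identified in [15] for censored data with continuous marks.

**Proposition 1.** *Let $d=2$, let $N$ be even, and put $T=N^9$. Give half of the individuals the counts $(T,T)$ and the other half $(T,1)$. Then $R(\boldsymbol t)\asymp\sqrt{(\log N)/N}$. Yet for $P$ uniform on $[0,1]\times\{\frac12\}$, with probability at least $1-3/N$, every MLE $Q$ has $W_1(Q,P)\ge1/10$.*

*Proof:* See Appendix F.

## V. Conclusions

We determined the minimax Wasserstein rate for learning a population of binomial parameters, for every profile of trial counts and in every fixed dimension. The rate depends on the profile only through the effective number of contributors to each polynomial degree. DMA attains it by aggregating each degree separately, and the matching converse extends to sequential designs.

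## Appendix

### A. Proof of Lemma 1

Write $p=\sin^2(\theta/2)$ and
$$I(x,x')=\int p^x(1-p)^{x'}d\theta=\frac{\Gamma(x+\frac12)\Gamma(x'+\frac12)}{\pi\,(x+x')!}.$$

*(a)* Since $\Gamma(x+\frac12)=\sqrt\pi\,(2x)!/(4^xx!)$, we have $\binom tx/I(x,t-x)=4^t\binom{2t}{2x}/\binom{2t}t$. The binomial theorem then gives
$$\begin{aligned}\sum_{x=0}^t\binom tx\frac{\beta_{t,x}(\theta)\beta_{t,x}(\phi)}{I(x,t-x)}&=\frac{4^t}{2\binom{2t}t}\Big[\cos^{2t}\tfrac{\theta-\phi}2+\cos^{2t}\tfrac{\theta+\phi}2\Big]\\&=1+2\sum_{j=1}^t\lambda_j(t)\cos j\theta\cos j\phi .\end{aligned}$$
Multiplying by $\cos k\phi$ and integrating over $\phi$ proves (a).

*(b)* For $k/t\le\frac12$,
$$\lambda_k(t)=\prod_{j=1}^k\Big(1-\frac k{t+j}\Big)\ge(1-k/t)^k\ge e^{-2k^2/t}.$$

*(c)* The function $\beta_{t,x}$ is an even trigonometric polynomial of degree $t$, so $z_k=0$ for $k>t$. Let $1\le k\le t$, $x'=t-x$, $y>0$ and $\eta=\sinh^2(y/2)$. We have $|\sin\frac{\theta+\mathrm iy}2|^2=p+\eta$ and $|\cos\frac{\theta+\mathrm iy}2|^2=1-p+\eta$. Shifting the contour of $\int\beta_{t,x}(\theta)e^{\mathrm ik\theta}d\theta$ by $\mathrm iy$ therefore gives
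$$|z_k(t,x)|\le\frac{e^{-ky}}{I(x,x')}\int(p+\eta)^x(1-p+\eta)^{x'}d\theta .$$
Whenever $u\ge1$ and $u+u'\le t$,
$$u\,I(u-1,u')=\frac{u(u+u')}{u-1/2}\,I(u,u')\le2t\,I(u,u'),$$
and the same holds in the second argument. Iterating,
$$\binom xa\binom{x'}bI(x-a,x'-b)\le\frac{(2t)^{a+b}}{a!\,b!}I(x,x').$$
Expanding the integrand in powers of $\eta$ now yields $|z_k(t,x)|\le e^{-ky+4t\eta}$. Take $y=k/(2t)\le\frac12$, for which $4\eta\le\frac65y^2$. The exponent is then at most $-k^2/(5t)$. ∎

### B. Proof of Lemma 3

The Jackson kernel [18] provides a nonnegative even trigonometric polynomial $\kappa$ of degree at most $K$ with $\int\kappa=1$ and $\int|\theta|\kappa(\theta)\,d\theta\le C/(K+1)$, where $\theta\in[-\pi,\pi]$.

Let $g$ be 1-Lipschitz on the cube, and put $G(\boldsymbol\theta)=g(\boldsymbol p(\boldsymbol\theta))$. Then $G$ is even and 1-Lipschitz on $\mathbb T^d$. By Parseval's identity, its Fourier coefficients satisfy $\sum_{\boldsymbol k}\|\boldsymbol k\|^2|\hat G_{\boldsymbol k}|^2\le1$.

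The convolution $G*\kappa^{\otimes d}$ is uniformly within $C/(K+1)$ of $G$. Being even, it equals $\sum_{\|\boldsymbol k\|_\infty\le K}b_{\boldsymbol k}\prod_l\cos k_l\theta_l$ with $|b_{\boldsymbol k}|\le|\hat G_{\boldsymbol k}|$. Integrating it against $P-Q$ removes the constant term. The Cauchy–Schwarz inequality bounds the remainder by $\|\boldsymbol m(P)-\boldsymbol m(Q)\|_{\mathcal K}$. ∎

### C. Proof of Theorem 1

Round each angle $\theta_l\in[0,\pi]$ to the nearest multiple of $\pi/J$. This maps $P$ to a grid distribution $\tilde P$ with $|m_{\boldsymbol k}(\tilde P)-m_{\boldsymbol k}(P)|\lesssim\|\boldsymbol k\|/J$. Hence $\|\boldsymbol m(\tilde P)-\boldsymbol m(P)\|_{\mathcal K}\lesssim1/(K+1)$.

Let $\Delta=\|\hat{\boldsymbol m}-\boldsymbol m(P)\|_{\mathcal K}$. Comparing $\hat P$ with $\tilde P$ in (5) and applying Lemma 3 gives
$$W_1(\hat P,P)\le2\Delta+\frac C{K+1}.\tag{7}$$
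There are $O(r^{d-1})$ indices with $\|\boldsymbol k\|_\infty=r$, so Lemma 2 yields
$$\mathbb E\Delta^2\le V:=\sum_{\boldsymbol k\in\mathcal K}\frac1{\|\boldsymbol k\|^2\sum_i\Lambda_{i,\boldsymbol k}^2}\lesssim\sum_{r=1}^K\frac{r^{d-3}}{n_{2dr}}.$$
We have $n_{2dr}\ge r^d$ for $r\le K$, and $n_{2dr}<r^d$ for $r>K$. Since $\sum_{r>K}r^{-3}\gtrsim(K+1)^{-2}$, it follows that
$$V+\frac1{(K+1)^2}\lesssim\sum_{r\ge1}\frac{r^{d-3}}{r^d+n_{2dr}}\le(2d)^3\sum_{r\ge1}\frac{(2dr)^{d-3}}{(2dr)^d+n_{2dr}}\le(2d)^3\rho(\boldsymbol n)^2 .$$
Together with (7), this proves the bound in expectation.

Changing the outcomes of individual $i$ changes each $Z_{i,\boldsymbol k}$ by at most 2. By (4), it changes $\Delta$ by at most some $c_i$, where $\sum_ic_i^2\le4V$. McDiarmid's inequality gives $\Delta\le\sqrt V+\sqrt{2V\log(1/\delta)}$ with probability at least $1-\delta$. ∎

### D. Proof of Theorem 2

Let $w(\boldsymbol\theta)=\prod_l\sin^2\theta_l$. We begin with a deterministic lemma that lets us test transport distances against functions whose gradients are controlled only in $L^4$.

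**Lemma D.1.** *Let $P,P'$ be the images under $\boldsymbol\theta\mapsto\boldsymbol p$ of even densities $f,f'$ on $\mathbb T^d$. Suppose that $H=w(f-f')$ equals $\partial_1A$ for a smooth function $A$ on $\mathbb T^d$. Then for every smooth $u$ on $\mathbb T^d$ and every $L>0$,*
$$\int uH\le CL\,W_1(P,P')+\frac C{L^2}\int\big(\|\nabla u\|^4+A^4\big).$$

*Proof:* Let $\mathcal M$ be the Hardy–Littlewood maximal function of $\|\nabla u\|$. We use the standard facts that $\|\nabla u\|\le\mathcal M$, that $\int\mathcal M^4\le C\int\|\nabla u\|^4$, and that (see [17])
$$|u(\boldsymbol\theta)-u(\boldsymbol\phi)|\le C\,\mathrm{dist}(\boldsymbol\theta,\boldsymbol\phi)\,\big(\mathcal M(\boldsymbol\theta)+\mathcal M(\boldsymbol\phi)\big).$$
Thus $u$ is $CL$-Lipschitz on $\{\mathcal M\le L\}$. Extend it from this set to a $CL$-Lipschitz function $G$ on $\mathbb T^d$, taking $G=0$ if the set is empty. The gradients of $u$ and $G$ agree almost everywhere on the set, so almost everywhere on $\mathbb T^d$,
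$$\|\nabla(u-G)\|\le C\mathcal M\,\mathbf 1\{\mathcal M>L\}\le C\mathcal M^3/L^2 .$$
Integration by parts and Young's inequality give
$$\int(u-G)H\le \frac C{L^2}\int\mathcal M^3|A|\le\frac C{L^2}\int\big(\|\nabla u\|^4+A^4\big).$$

It remains to bound $\int GH$. Since $H$ is even and has mean zero, we may average $G$ over coordinate reflections and subtract a constant. We can thus assume that $G$ is even and $|G|\le CL$. Then $wG=g(\boldsymbol p(\boldsymbol\theta))$ for a continuous function $g$ on the cube, which is locally Lipschitz in the interior. Both $w$ and $|\partial_lw|$ are at most $2|\sin\theta_l|$, so
$$\Big|\frac{\partial g}{\partial p_l}\Big|=\frac{2|\partial_l(wG)|}{|\sin\theta_l|}\le CL$$
almost everywhere. Therefore $\int GH=\int g\,d(P-P')\le CL\,W_1(P,P')$. ∎

**Step 1: Scales and amplitudes.** Let $\gamma_k=k^d/(k^d+\bar n_k)$, which is nondecreasing in $k$. Let $s_*$ be the smallest power of two $s\ge8$ with $\bar n_s\le s^d$, and let $\mathcal S=\{8,16,\dots,s_*\}$. Define
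$$a_s=2^{-d-3}\sqrt{\gamma_s},\qquad \sigma^2=\sum_{s\in\mathcal S}\frac{a_s^2}{s^2}.$$
In the sum $\rho(\bar{\boldsymbol n})^2=\sum_kk^{-3}\gamma_k$, the terms $k\le8$ contribute at most $2\gamma_8$. A block $s/2<k\le s$ contributes at most $4\gamma_s/s^2$. The terms $k>s_*$ contribute at most $\gamma_{s_*}/s_*^2$, because $\gamma_{s_*}\ge\frac12$. Hence
$$\rho(\bar{\boldsymbol n})\lesssim\sigma.\tag{8}$$
For $s\in\mathcal S$ with $s<s_*$, we have $\bar n_s\ge\bar n_{s_*/2}>(s_*/2)^d$, so $\gamma_s\le2s/s_*$. Consequently $\sum_s\sqrt{\gamma_s}\le1+\sum_{j\ge0}2^{-j/2}<5$, and $\sum_sa_s<\frac12$.

**Step 2: The prior.** Consider the normalized Fejér kernel
$$F_s(\theta)=\Big(\frac{\sin(s\theta/2)}{s\sin(\theta/2)}\Big)^2=\frac1s\sum_{|k|<s}\Big(1-\frac{|k|}s\Big)e^{\mathrm ik\theta}.$$
Its Fourier coefficients are nonnegative and sum to one. Its $s$ translates by multiples of $2\pi/s$ also sum to one, and $F_s\ge4/\pi^2$ on $[-\pi/s,\pi/s]$.

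Let $\mathcal V_s=(\frac{2\pi}s\mathbb Z\cap[\frac\pi4,\frac{3\pi}4])^d$, so that $|\mathcal V_s|\ge(s/4)^d$. For $\boldsymbol v\in\mathcal V_s$, set
$$\psi_{s,\boldsymbol v}(\boldsymbol\theta)=\prod_{l=1}^d\cos(4s\theta_l)\,\frac{F_s(\theta_l-v_l)+F_s(\theta_l+v_l)}2 .$$
These functions have three properties.

- **(P1)** Each factor is even. Its frequencies satisfy $3s<|k|<5s$, and the absolute values of its Fourier coefficients sum to at most one.
- **(P2)** $\sum_{\boldsymbol v}|\psi_{s,\boldsymbol v}|\le1$ everywhere.
- **(P3)** The cells $\mathcal U_{s,\boldsymbol v}=\boldsymbol v+[-\frac\pi s,\frac\pi s)^d$ are disjoint for fixed $s$, and $\int_{\mathcal U_{s,\boldsymbol v}}w^2\psi_{s,\boldsymbol v}^2\gtrsim s^{-d}$.

The first two follow directly from the properties of $F_s$. For (P3), each cell lies in $[\frac\pi8,\frac{7\pi}8]^d$, where $w\gtrsim1$. On the cell, the $l$th factor is at least $2\pi^{-2}|\cos4s\theta_l|$ in absolute value, and $\cos^24s\theta_l$ averages to $\frac12$.

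For signs $\xi=(\xi_{s,\boldsymbol v})$, define
$$f_s^\xi=a_s\sum_{\boldsymbol v\in\mathcal V_s}\xi_{s,\boldsymbol v}\psi_{s,\boldsymbol v},\qquad f^\xi=1+\sum_{s\in\mathcal S}f^\xi_s .$$
By (P2), $|f_s^\xi|\le a_s$. By (P1) and Step 1, $f^\xi$ is an even probability density with values in $[\frac12,\frac32]$. Let $P_\xi$ be its image on the cube, and draw $\xi$ uniformly.

**Step 3: The data reveal little about a typical sign.** Let $Y$ consist of the learner's seed and the full transcript, and let $\mathbb P_\xi$ be its law under $P_\xi$. Let $\pi_i$ be the product probability measure on $\mathbb T^d$ with density proportional to $\prod_l\beta_{t_{i,l},X_{i,l}}(\theta_l)$. Given the seed, the probability of a transcript is a factor that does not depend on $\xi$, multiplied by $\prod_ir_i$, where
$$r_i=\int f^\xi d\pi_i\in[\tfrac12,\tfrac32].$$

Fix $s$ and $\boldsymbol v$. Let $\tilde\xi$ be $\xi$ with the sign $\xi_{s,\boldsymbol v}$ flipped, and define $\tilde r_i$ accordingly. The ratio $\tilde r_i/r_i$ is the likelihood ratio of the experiment in which only individual $i$ is drawn from $P_{\tilde\xi}$. That experiment also stops almost surely, by absolute continuity of the law of the biases. Hence $\mathbb E_\xi[\tilde r_i/r_i]=1$. Using $x-1-\log x\le(x-1)^2/x$, we obtain
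$$\begin{aligned}\mathrm{KL}(\mathbb P_\xi\|\mathbb P_{\tilde\xi})&=\sum_i\mathbb E_\xi\Big[\frac{\tilde r_i}{r_i}-1-\log\frac{\tilde r_i}{r_i}\Big]\\&\le\sum_i\mathbb E_\xi\frac{(\tilde r_i-r_i)^2}{r_i\tilde r_i}\le16a_s^2\sum_i\mathbb E_\xi\Big(\int\psi_{s,\boldsymbol v}\,d\pi_i\Big)^2 .\end{aligned}$$

The last integral factors over the coordinates, and each factor is at most one in absolute value. Choose $l$ with $t_{i,l}=t_i$. By (P1) and Lemma 1(c), the $l$th factor is bounded in absolute value by
$$\max_{k>3s}|z_k(t_i,X_{i,l})|\le\omega_s(t_i).$$
Combining this bound with (P2) gives $\sum_{\boldsymbol v}(\int\psi_{s,\boldsymbol v}\,d\pi_i)^2\le\omega_s(t_i)$. The average of the divergences over $\boldsymbol v\in\mathcal V_s$ is therefore at most
$$16a_s^2\,\bar n_s\,(4/s)^d\le\tfrac14 .$$
Let $\delta_{s,\boldsymbol v}$ be the total variation distance between $\mathbb P_\xi$ and $\mathbb P_{\tilde\xi}$, averaged over $\xi$. Pinsker's and Jensen's inequalities give
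$$\frac1{|\mathcal V_s|}\sum_{\boldsymbol v}\delta_{s,\boldsymbol v}\le\frac12.\tag{9}$$

**Step 4: Two posterior draws differ at every scale.** Given $Y$, draw $\xi'$ from the posterior, independently of $\xi$. Then $(\xi',Y)$ and $(\xi,Y)$ have the same law. By the triangle inequality, every estimator satisfies
$$\mathbb E\,W_1(P_\xi,P_{\xi'})\le2\,\mathbb E\,W_1(\hat P,P_\xi).\tag{10}$$

Fix $s$ and $\boldsymbol\theta$, and let $\mu(Y)=\mathbb E[f_s^\xi(\boldsymbol\theta)\mid Y]$. Flipping $\xi_{s,\boldsymbol v}$ changes $f_s^\xi(\boldsymbol\theta)$ by $\pm2a_s\psi_{s,\boldsymbol v}(\boldsymbol\theta)$. The two corresponding squared errors of $\mu(Y)$ thus sum to at least $2a_s^2\psi_{s,\boldsymbol v}(\boldsymbol\theta)^2$. Integrating against $\min(\mathbb P_\xi,\mathbb P_{\tilde\xi})$ and averaging over $\xi$ yields, for every $\boldsymbol v$,
$$\mathbb E\big(f_s^\xi(\boldsymbol\theta)-f_s^{\xi'}(\boldsymbol\theta)\big)^2=2\,\mathbb E\big(f_s^\xi(\boldsymbol\theta)-\mu(Y)\big)^2\ge2a_s^2\psi_{s,\boldsymbol v}(\boldsymbol\theta)^2(1-\delta_{s,\boldsymbol v}).$$
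Apply this inequality on each cell $\mathcal U_{s,\boldsymbol v}$. By (P3) and (9),
$$\mathbb E\int w^2\big(f_s^\xi-f_s^{\xi'}\big)^2\gtrsim a_s^2.\tag{11}$$

**Step 5: Combining the scales.** In each coordinate, the frequencies of $wf_s^\xi$ satisfy $3s-1\le|k_l|\le5s+1$. These bands are disjoint for distinct $s\in\mathcal S$. Let $A_s^\xi$ be the antiderivative of $wf_s^\xi$ in $\theta_1$ that has mean zero in $\theta_1$. Define
$$u^\xi=\sum_s s^{-2}wf_s^\xi,\qquad A^\xi=\sum_sA_s^\xi,\qquad u=u^\xi-u^{\xi'},\qquad A=A^\xi-A^{\xi'}.$$
Then $\partial_1A=H:=w(f^\xi-f^{\xi'})$. Orthogonality of the bands and (11) give
$$\mathbb E\int uH=\sum_ss^{-2}\,\mathbb E\int w^2\big(f_s^\xi-f_s^{\xi'}\big)^2\ge c\sigma^2.\tag{12}$$

We use two classical inequalities for a univariate trigonometric polynomial $h$ [18]. If its degree is at most $m$, then $\|h'\|_\infty\le m\|h\|_\infty$ (Bernstein). If it has no frequency with $|k|<m$, then its mean-zero antiderivative is bounded by $\frac\pi{2m}\|h\|_\infty$ (Bohr–Favard). Since $|wf_s^\xi|\le a_s$, they give
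$$|s^{-2}\partial_l(wf_s^\xi)|\lesssim a_s/s,\qquad |A_s^\xi|\lesssim a_s/s .$$
At a fixed $\boldsymbol\theta$, each of $\partial_lu^\xi$ and $A^\xi$ is therefore a sum over $s$ of independent centered terms bounded by $Ca_s/s$. Such a sum has fourth moment $O(\sigma^4)$. As $\xi'$ has the same marginal law as $\xi$,
$$\mathbb E\int\big(\|\nabla u\|^4+A^4\big)\le C\sigma^4.\tag{13}$$

Taking expectations in Lemma D.1 and substituting (12) and (13) gives
$$c\sigma^2\le CL\,\mathbb E\,W_1(P_\xi,P_{\xi'})+C\sigma^4/L^2 .$$
Choose $L$ to be a sufficiently large constant multiple of $\sigma$. Then $\mathbb E\,W_1(P_\xi,P_{\xi'})\gtrsim\sigma$, and the theorem follows from (8) and (10). ∎

### E. Proofs of Corollaries 1–4

We repeatedly use the bound $n_k\ge e^{-1}|\{i:t_i\ge k^2\}|$.

*Corollary 1.* Put $\ell=\log(e+N/t^{d/2})$ and $k_0=\min\{t,\sqrt{t\ell}\}$. We show that $\rho\asymp e_d(N)+1/k_0$.

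Since $n_k\le N$, we have $\rho\ge e_d(N)$. For $k>k_0$, either $n_k=0$ or $n_k\le Ne^{-\ell}\le t^{d/2}\le k^d$. Hence $\rho\gtrsim1/k_0$.

Conversely, the terms of $\rho^2$ with $k\le\sqrt t$ contribute $O(e_d(N)^2)$, and those with $k>k_0/2$ contribute $O(k_0^{-2})$. The remaining range is nonempty only if $\ell>4$. There $n_k\ge Ne^{-\ell/4}\gtrsim t^{d/2}e^{3\ell/4}$ and $k^d\le(t\ell)^{d/2}$. This range therefore contributes
$$\lesssim\ell^{d/2}e^{-3\ell/4}\sum_{k>\sqrt t}k^{-3}\lesssim\frac1{t\ell}\le k_0^{-2}.$$

*Corollary 2.* For $k\le t$, we have $n_k\ge t(t+M)$, so these terms contribute $O(1/(t(t+M)))$ to $\rho^2$. For $k>t$, we have $n_k\le M$, and $n_k\ge M/e$ if $k\le M$. Thus $k+n_k\asymp k+M$ for $k>t$. Finally, $\sum_{k>t}k^{-2}(k+M)^{-1}\asymp1/(t(t+M))$.

*Corollary 3.* We have
$$e^{-1}\lfloor Nk^{-2\alpha}\rfloor\le n_k\le\int_0^\infty e^{-k^2(x/N)^{1/\alpha}}dx=\Gamma(1+\alpha)Nk^{-2\alpha}.$$
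Hence $k^d+n_k\asymp k^d+Nk^{-2\alpha}$, and (2) becomes $e_{d+2\alpha}(N)$ up to constants.

*Corollary 4.* Since $\omega_k(t)\le\min\{1,t/k^2\}$, Theorem 2 applies both with $\bar n_k=N$ and with $\bar n_k=B/k^2$. It gives the lower bounds $c\,e_d(N)$ and $c\,e_{d+2}(B)\asymp B^{-1/(d+2)}$.

For the upper bound, let $M=\lfloor(B/(4d))^{1/(d+2)}\rfloor$ and
$$t_{i,l}=\big\lfloor M^2\min\{1,(M^d/i)^{4/3}\}\big\rfloor .$$
This profile uses at most $4dM^{d+2}\le B$ tosses. For $k\le M$, it has $n_k\gtrsim\min\{N,M^d(M/k)^{3/2}\}$. Therefore
$$\rho^2\lesssim e_d(N)^2+\sum_{k\le M}\frac{k^{d-3/2}}{M^{d+3/2}}+\sum_{k>M}k^{-3}\lesssim e_d(N)^2+M^{-2}.\qquad∎$$

### F. Proof of Proposition 1

We have $n_k\le N$ for all $k$, and $n_k\ge N/(2e)$ for $k\le\sqrt T$. Thus $k^2+n_k\asymp k^2+N$, and (6) gives the minimax rate.

Let $Q$ be an MLE, let $L_i(\boldsymbol p)$ be the likelihood of individual $i$, and put $\ell_i=L_i/\int L_i\,dQ$. Differentiating the log-likelihood toward a point mass shows that $D:=\sum_i\ell_i\le N$ everywhere. Since $\int D\,dQ=N$, equality holds $Q$-almost everywhere.

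In particular, $\ell_i\le N$. As $L_i$ factors over the two coins, Pinsker's inequality gives
$$\ell_i(\boldsymbol p)\le N\exp\big(-2T(p_1-X_{i,1}/T)^2\big).$$
So $\ell_i\le\varepsilon:=Ne^{-2N^3}$ outside the strip $|p_1-X_{i,1}/T|\le N^{-3}$. The $X_{i,1}$ are i.i.d. uniform on $\{0,\dots,T\}$. By a union bound, the strips are disjoint with probability at least $1-3/N$. We work on this event.

Take an individual $i$ with counts $(T,1)$, and let $\mathcal E_i=\{\ell_i\ge\frac12\}$. This set lies in the $i$th strip. From $1=\int\ell_i\,dQ\le\frac12+NQ(\mathcal E_i)$, we get $Q(\mathcal E_i)\ge1/(2N)$.

If the single toss is a success, then $\ell_i(p_1,p_2)=p_2\,\ell_i(p_1,1)$. For $Q$-almost every $\boldsymbol p\in\mathcal E_i$,
$$0\ge D(p_1,1)-D(p_1,p_2)\ge\tfrac12(1-p_2)-N\varepsilon ,$$
so $p_2\ge1-2N\varepsilon\ge0.9$. If the toss is a failure, the symmetric argument gives $p_2\le0.1$.

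The $N/2$ sets $\mathcal E_i$ are disjoint. Hence $Q$ places mass at least $1/4$ at distance at least $2/5$ from the support of $P$, and $W_1(Q,P)\ge1/10$. ∎
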